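# Sparsity-Constrained PCA of Kronecker Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how to select $s$ variables for $k$ principal components when the data matrix is a high Kronecker power of a fixed seed. For almost every seed, and for all $s$ and $k$, thresholding attains the optimum up to a vanishing fraction of the energy in the $k$ leading components. Joint thresholding does so when $k$ is at most the effective rank, and diagonal thresholding does so when $k$ is larger. For almost every seed with at least three columns, each rule fails at some sparsity levels on the other side of this crossover. For every seed, a formula gives the optimum within a polylogarithmic factor.

## 1 Sparse factors in the Kronecker model

Sparsity-constrained PCA explains a real $n\times p$ data matrix $X$ by $k$ orthonormal factors that together involve at most $s$ variables. For $k\le s\le p$, the largest energy available is

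$$\mathrm{OPT}(s,k)=\max\big\{\|XW\|_{\rm F}^2:\ W^*W=\mathbf I_k,\ W\text{ has at most }s\text{ nonzero rows}\big\}.\tag{1.1}$$

Write $E_k=\mathrm{OPT}(p,k)$ for the energy that ordinary PCA captures.

The problem is NP-hard, but two inexpensive rules often do well. *Diagonal thresholding* [2] keeps the $s$ longest columns of $X$. *Joint thresholding*, introduced by Probel and Tropp [1], keeps the $s$ longest rows of the matrix of $k$ dominant right singular vectors. In their experiments, more elaborate algorithms brought little or no gain.

To explain why thresholding suits network data, Probel and Tropp point to the Kronecker graph model [3], whose singular vectors decay. In this model,

$$X=A^{\otimes m},\qquad p=d^m,$$

for a fixed *seed* $A$ with $d$ columns. Their analysis compares the output with $E_k$, so it is informative only when $s$ is large. It does not say whether another choice of variables would do better.

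We ask: **on the Kronecker model, does thresholding solve (1.1), and which rule should be used?**

**Remarks.** We treat the exact Kronecker power. For a stochastic Kronecker graph, this is the expected adjacency matrix, and we make no claim about the sampled graph. Statements about almost every seed refer to Lebesgue measure on matrices of a given size, at least $2\times2$.

### 1.1 Answer

Normalize the eigenvalues of $X^*X$ to sum to one, and let $k_\star$ be the exponential of their Shannon entropy. This is the effective rank [10] of $X^*X$. We call it the *knee*.

1. For almost every seed, joint thresholding captures $\mathrm{OPT}(s,k)-o(E_k)$ as $m\to\infty$, uniformly over all $k\le k_\star$ and all $s$. Diagonal thresholding does the same for all $k>k_\star$ (Theorem 2.5).
2. For almost every seed with $d\ge3$, the crossover is sharp in the exponent of $k$. A small power of $p$ away from the knee, there are sparsity levels where the wrong rule captures $o(E_k)$ although the optimum is $(1-o(1))E_k$ (Theorem 3.1).
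3. For very small $s$, the optimum itself is $o(E_k)$, and relative error is the appropriate measure. For every seed and all $s,k$, we determine the optimum within a factor $(\log p)^{O(d^2)}$. An explicit list of polylogarithmically many supports attains this accuracy (Theorem 3.3).

## 2 Thresholding on either side of the knee

Figure 1 states the procedure. Ties, among singular values or among scores, may be broken arbitrarily.

> **Input.** A matrix $X=A^{\otimes m}$ and integers $1\le k\le s\le p$.
> **Output.** A set $T$ of $s$ variables and $k$ factors supported on $T$.
>
> 1. If $k\le k_\star$, score the variables by the row norms of a matrix $V$ of $k$ dominant right singular vectors. Otherwise, score them by the column norms of $X$.
> 2. Let $T$ index the $s$ highest scores.
> 3. Return $k$ dominant right singular vectors of the submatrix with columns $T$.
>
> Figure 1: THRESHOLDING WITH A SWITCH AT THE KNEE

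### 2.1 Preliminary issues

**Energy.** Let $\|\cdot\|_{(k)}$ be the sum of the $k$ largest singular values, and let $\|\cdot\|_b$ be the Schatten norm (the $\ell_b$ norm for vectors). Put $G=A^*A$ and $\Gamma=X^*X=G^{\otimes m}$. A set $S$ of variables, with coordinate projector $P_S$, has energy

$$E(S)=\|XP_SX^*\|_{(k)}=\|\Gamma^{1/2}P_S\Gamma^{1/2}\|_{(k)}.$$

This set function is monotone and subadditive. Step 3 captures $E(T)$, and $\mathrm{OPT}(s,k)=\max_{|S|\le s}E(S)$.

**Matrix inequalities.** We use the following facts [4]. Here $Y,Y'$ are positive semidefinite, $U$ is unitary, and $b\ge1$.

- *Hölder:* $\|M\|_{(k)}\le k^{1-1/b}\|M\|_b$ for every matrix $M$.
- *Lieb–Thirring:* $\operatorname{tr}(Y^{1/2}Y'Y^{1/2})^b\le\operatorname{tr}(Y^bY'^b)$.
- *Horn:* the singular values of $Y^{1/2}UY^{1/2}$ are weakly log-majorized by the eigenvalues of $Y$. Weak log-majorization implies domination in $\|\cdot\|_{(k)}$ and $\|\cdot\|_b$.
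- *Arithmetic–geometric mean:* $\|Y^{1/2}UY^{1/2}\|\le\frac12\|Y+UYU^*\|$.

**Types.** A *type class* is the set of words with prescribed letter counts. Let $H$ denote entropy. For a nonnegative vector $x$ with $D$ entries and sum $|x|\le m$, put $\mathcal H(x)=|x|H(x/|x|)$. For integer $x$, the type class has between $(m+1)^{-D}e^{\mathcal H(x)}$ and $e^{\mathcal H(x)}$ elements [5, Ch. 2]. Changing $x$ by $\Delta$ in $\ell_1$ changes $\mathcal H(x)$ by $O((D+\Delta)\log(m+1))$.

**The seed.** Let $g_1\ge\dots\ge g_\varrho>0$ be the nonzero eigenvalues of $G$, with orthonormal eigenvectors $v_j$. For $b>0$, define

$$Z_b=\operatorname{tr}G^b,\qquad \pi_b(j)=\frac{g_j^b}{Z_b},\qquad q_b(a)=\frac{(G^b)_{aa}}{Z_b}=\sum_j\pi_b(j)v_j(a)^2 .$$

Both $\pi_b$ and $q_b$ are probability vectors, and $k_\star=e^{mH(\pi_1)}$.

The variables are words $\mathbf a\in[d]^m$. The nonzero eigenvalues of $\Gamma$ are $\lambda_{\mathbf j}=\prod_tg_{j_t}$ for $\mathbf j\in[\varrho]^m$, with eigenvectors $v_{\mathbf j}=\bigotimes_tv_{j_t}$. Write $\Lambda_k$ for the $k$th largest. We extend $\pi_b$ and $q_b$ to words as product measures, so that

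$$\lambda_{\mathbf j}^b=Z_b^m\,\pi_b(\mathbf j),\qquad \Lambda_k^b\le Z_b^m/k.\tag{2.1}$$

Call the seed **nondegenerate** if

- $g_1>g_2>0$;
- $v_1$ has no zero entry; and
- $q_b$ is not uniform for any $b\in[1,\infty]$, where $q_\infty(a)=v_1(a)^2$.

**Lemma 2.1** *Almost every seed is nondegenerate.*

*Proof.* Almost surely $g_1>g_2>0$. By rotation invariance, we may fix the eigenvalues and draw the eigenvector matrix $O$ from Haar measure. Restrict to the open set, of full measure, where the entries of $v_1$ are nonzero and have distinct magnitudes. This settles $b=\infty$. If $d=2$, then

$$q_b(1)-\tfrac12=(\pi_b(1)-\pi_b(2))\big(v_1(1)^2-\tfrac12\big)\ne0.$$

Suppose $d\ge3$. The matrix $G^b$ is irreducible, because its top eigenvalue is simple and $v_1$ has full support. A rotation in the coordinate plane $(a,a')$ moves its diagonal with velocity $\pm2(G^b)_{aa'}(e_a-e_{a'})$. By irreducibility, these vectors span the sum-zero hyperplane. Hence the pairs $(O,b)$ with $q_b$ uniform form a submanifold of codimension $d-1\ge2$. Its projection to the $O$ variable is null. □

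Until Section 3.2, the seed is nondegenerate and $m$ is sufficiently large. In this section, the positive constants $c,C$ depend only on $A$.

**The exponent attached to $k$.** The entropy $H(\pi_b)$ decreases strictly and continuously in $b$, and $H(\pi_b)\le Ce^{-cb}$. Define $b=b(k)$ by

$$mH(\pi_b)=\log\max\{k,2\}-\tfrac12\quad\text{if }k\le k_\star,\qquad b=1\quad\text{if }k>k_\star.\tag{2.2}$$

Then $1\le b\le C\log m$. Consequently $\pi_b(j)\ge m^{-C}$ for every letter $j$. We also have $\pi_b(1)\ge1/\varrho$, and hence $q_b(a)\ge c$ for every letter $a$.

### 2.2 Analysis of the procedure

The argument sorts the variables by their probability under $q_b$. A set of very small probability has little energy, and so does a thin band of probabilities around $1/s$. Thresholding finds essentially every variable above that band.

Let $\mathcal J_b\subset[\varrho]^m$ be the type class with counts $n_j=\lfloor m\pi_b(j)\rfloor$ for $j\ge2$, the remaining positions carrying the letter 1. The rounding moves less than $\varrho$ units of mass to the likeliest letter. Therefore

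$$|\mathcal J_b|\ge m^{-C}e^{mH(\pi_b)},\qquad 1\le e^{mH(\pi_b)}\,\pi_b(\mathbf j)\le e^{Cb}\quad(\mathbf j\in\mathcal J_b).\tag{2.3}$$

**Lemma 2.2 (Improbable sets)** *Suppose that $b\ge1$ and $|\log k-mH(\pi_b)|\le1$, or that $b=1$ and $k\ge k_\star$. Then*

$$k^{1-1/b}\|G\|_b^m\le m^CE_k,\tag{2.4}$$

*and every set $S$ satisfies $E(S)\le m^C\,q_b(S)^{1/b}E_k$.*

*Proof.* By (2.1) and (2.3), the words in $\mathcal J_b$ have eigenvalue at least $\|G\|_b^me^{-mH(\pi_b)/b}$. Summing $\min\{k,|\mathcal J_b|\}$ of these eigenvalues gives (2.4). The Hölder and Lieb–Thirring inequalities give

$$E(S)\le k^{1-1/b}\big(\operatorname{tr}P_S\Gamma^b\big)^{1/b}=k^{1-1/b}\|G\|_b^m\,q_b(S)^{1/b}.\qquad\square$$

A thin band can have probability of order $m^{-1/2}$ or more, which is too large for Lemma 2.2. We handle it with a matrix version of Esseen's Fourier method for concentration functions [6].

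**Lemma 2.3 (Thin bands)** *Let $b=b(k)$. For $w\ge C$ and any real $y$, the band $B=\{\mathbf a:|\log q_b(\mathbf a)-y|\le w\}$ satisfies*

$$E(B)\le Cw\sqrt{\frac{\log m}{m}}\;E_k .$$

*Proof.* Set $U_\theta=\operatorname{diag}(q_b(a)^{\mathrm i\theta})$ and $M_\theta=G^{1/2}U_\theta G^{1/2}$. We first show that

$$\|M_\theta\|_b\le e^{-c\theta^2}\|G\|_b\qquad(|\theta|\le c),\tag{2.5}$$

uniformly in $b\ge1$.

The number $\langle v_1,U_\theta v_1\rangle$ is the characteristic function of $\log q_b(a)$ when $a$ has law $q_\infty$. This random variable is bounded. Its variance is bounded below, by nondegeneracy and the compactness of $[1,\infty]$. Thus $|\langle v_1,U_\theta v_1\rangle|\le1-c\theta^2$. Since $G\preceq g_2\mathbf I+(g_1-g_2)v_1v_1^*$,

$$\|M_\theta\|\le\tfrac12\|G+U_\theta GU_\theta^*\|\le g_2+(g_1-g_2)\frac{1+|\langle v_1,U_\theta v_1\rangle|}2\le g_1e^{-x},\qquad x=c\theta^2.$$

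Take $\theta$ small enough that $e^{2x}\le\sqrt{g_1/g_2}$. By the last display and Horn's inequality, the singular values of $M_\theta$ are weakly log-majorized by the decreasing sequence

$$g(x)=(g_1e^{-x},\ g_2e^{x},\ g_3,\ \dots).$$

In this range of $x$,

$$\frac{\mathrm d}{\mathrm dx}\log\|g(x)\|_b=-\frac{(g_1e^{-x})^b-(g_2e^x)^b}{\|g(x)\|_b^b}\le-\frac{1-\sqrt{g_2/g_1}}{\varrho}.$$

Integration proves (2.5).

Horn's inequality for $\Gamma$ gives $\|M_\theta^{\otimes m}\|_{(k)}\le E_k$. Hölder's inequality, (2.4) and (2.5) give a second bound, so

$$\|M_\theta^{\otimes m}\|_{(k)}\le\min\{1,\ m^Ce^{-cm\theta^2}\}\,E_k .$$

The Fejér kernel majorizes an interval:

$$\mathbf 1_{\{|z|\le w\}}\le2\left(\frac{\sin(z/2w)}{z/2w}\right)^2=2w\int_{-1/w}^{1/w}(1-w|\theta|)\,e^{\mathrm i\theta z}\,\mathrm d\theta .$$

Applying this to each diagonal entry, we get

$$P_B\preceq2w\int_{-1/w}^{1/w}(1-w|\theta|)\,e^{-\mathrm i\theta y}\,U_\theta^{\otimes m}\,\mathrm d\theta.$$

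Multiply on both sides by $\Gamma^{1/2}$ and use the triangle inequality:

$$E(B)\le2wE_k\int_{\mathbb R}\min\{1,\ m^Ce^{-cm\theta^2}\}\,\mathrm d\theta\le Cw\sqrt{\frac{\log m}{m}}\,E_k.\qquad\square$$

Next we connect $q_b$ with the row norms $r_{\mathbf a}$ of $V$. Call a word *$u$-typical* if each letter $a$ occurs within $\sqrt{mu}$ of $mq_b(a)$ times. By Hoeffding's inequality, the other words have total probability at most $2de^{-2u}$.

**Lemma 2.4 (Row norms)** *Let $k\le k_\star$, $b=b(k)$, and $\log m\le u\le\sqrt m$. Every $u$-typical word satisfies $r_{\mathbf a}^2\ge k\,e^{-Cu}q_b(\mathbf a)$.*

*Proof.* We first check that $v_{\mathbf j}$ lies in the range of $V$ for each $\mathbf j\in\mathcal J_b$. For $k\ge2$, (2.2) and (2.3) give $\pi_b(\mathbf j)>1/k$, so $\lambda_{\mathbf j}>\Lambda_k$ by (2.1). For $k=1$ and $j\ge2$, we have $m\pi_b(j)\le mH(\pi_b)/\log2<1$. Then $\mathcal J_b$ contains only the word $1\cdots1$, which gives the top eigenvector.

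Draw $m$ independent pairs from the law $\omega_{ja}=\pi_b(j)v_j(a)^2$, forming random words $(\mathbf J,\mathbf A)$. Since $\pi_b(\mathbf j)\le m^C/k$ on $\mathcal J_b$,

$$r_{\mathbf a}^2\ge\sum_{\mathbf j\in\mathcal J_b}v_{\mathbf j}(\mathbf a)^2\ge m^{-C}k\,q_b(\mathbf a)\;\mathbb P\{\mathbf J\in\mathcal J_b\mid\mathbf A=\mathbf a\}.\tag{2.6}$$

We bound the probability by exhibiting one joint type. For $j\ge2$, round each number $n_jv_j(a)^2$ up or down to an integer $n_{ja}$, preserving the sum $n_j$. Then $|n_{ja}-m\omega_{ja}|\le2$, and $n_{ja}=0$ whenever $\omega_{ja}=0$. Choose $n_{1a}$ so that $\sum_jn_{ja}$ is the count of $a$ in $\mathbf a$. We have $n_{1a}=m\omega_{1a}+O(\sqrt{mu})$, which is positive because $\omega_{1a}\ge c$.

This joint type has probability at least $(m+1)^{-d^2}e^{-D}$, where

$$D=\sum_{\omega_{ja}>0}\Big[n_{ja}\log\frac{n_{ja}}{m\omega_{ja}}-n_{ja}+m\omega_{ja}\Big].$$

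Each term is at most $(n_{ja}-m\omega_{ja})^2/(m\omega_{ja})$. This is $O(u)$ when $j=1$, and it is at most 4 when $j\ge2$ and $m\omega_{ja}\ge1$. In the remaining terms, $n_{ja}\le3$ and $\omega_{ja}\ge m^{-C}$, so each is $O(\log m)$ directly. The joint type therefore has probability at least $e^{-Cu}$.

By exchangeability, its conditional probability given $\mathbf A=\mathbf a$ equals its conditional probability given that $\mathbf A$ has the type of $\mathbf a$. The joint type implies the latter event, so conditioning only increases its probability. It also implies $\mathbf J\in\mathcal J_b$. Substitute into (2.6). □

**Theorem 2.5 (Optimality of thresholding)** *Let $A$ be nondegenerate. For all sufficiently large $m$ and all $1\le k\le s\le p$, the set $T$ in Figure 1 satisfies*

$$E(T)\ \ge\ \mathrm{OPT}(s,k)-C\,\frac{(\log m)^{5/2}}{\sqrt m}\,E_k,$$

*where $C$ depends only on $A$.*

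*Proof.* Put $b=b(k)$ and $u=C_1\log^2m$. Since $b\le C\log m$, Lemma 2.2 lets us choose $C_1$ so that

$$q_b(S')\le(2d+1)e^{-u}\quad\Longrightarrow\quad E(S')\le E_k/m.\tag{2.7}$$

Let $w=C_2u$, where $C_2\ge1$ exceeds the constant in Lemma 2.4. We claim that $T$ contains every $u$-typical word with $q_b(\mathbf a)\ge e^w/s$.

- If $k\le k_\star$, such a word has $r_{\mathbf a}^2>k/s$. The squared row norms sum to $k$, so fewer than $s$ of them exceed $k/s$, and all of those are selected.
- If $k>k_\star$, the squared column norms are proportional to $q_1(\mathbf a)$, and the same count applies.

Now take any $S$ with $|S|\le s$, and let $B=\{\mathbf a:|\log q_b(\mathbf a)+\log s|\le w\}$. Each word of $S'=S\setminus(T\cup B)$ is atypical or has probability below $e^{-w}/s$. Hence (2.7) applies to $S'$, and subadditivity gives

$$E(S)\le E(T)+E(B)+E_k/m.$$

Lemma 2.3 bounds $E(B)$ as required. □

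The same lemmas describe how the optimum depends on $s$.

**Corollary 2.6 (The energy curve)** *In the setting of Theorem 2.5, put $s_k=\exp(mH(q_{b(k)}))$.*

*(a) If $\log(s/s_k)\le-C\sqrt m\log m$, then $\mathrm{OPT}(s,k)\le E_k/m$.*

*(b) If $\log(s/s_k)\ge C\sqrt m\log m$, then $\mathrm{OPT}(s,k)\ge(1-1/m)E_k$.*

*(c) For $s\le s'\le p$,*

$$\mathrm{OPT}(s',k)-\mathrm{OPT}(s,k)\le C\big(\log(s'/s)+\log^2m\big)\sqrt{\frac{\log m}m}\,E_k.$$

*Proof.* Keep $u$ as above. Typical words satisfy $\log q_b(\mathbf a)=-\log s_k+O(\sqrt m\log m)$. In case (a), every set of $s$ words therefore satisfies (2.7). In case (b), there are at most $s$ typical words, and their complement satisfies (2.7).

For (c), split a set of $s'$ words at the probabilities $1/s$ and $e^{-u}/s'$. The top part has at most $s$ words. Lemma 2.3 covers the middle part, and (2.7) covers the bottom part. □

These results have two consequences for the discussion in [1].

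**1) The number of variables needed.** Shannon entropy sets the required sparsity. For $k=1$, the bound in [1, Thm. 2.3] is positive only when $s>\frac14\|v_1\|_1^{2m}$. The growth rate of that quantity is the Rényi entropy of $q_\infty$ of order $1/2$. It therefore exceeds $s_1$ by a power of $p$.

**2) The shape of the curve.** Probel and Tropp suggest that a profile of the form $1-s^{-1/2}$ may be intrinsic to the problem. With such a profile, quadrupling $s$ would halve the missing energy. For nondegenerate Kronecker powers, part (c) shows that quadrupling $s$ gains only $o(E_k)$, even when half of the energy is missing.

## 3 When thresholding fails

Theorem 2.5 switches rules at the knee, and it measures error against $E_k$. This section examines what happens without each of these features.

### 3.1 The wrong side of the knee

Write $k_\star=p^{\kappa_\star}$. Consider the following condition on the seed:

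$$\mathbf 1,\qquad(\log G_{aa})_a,\qquad\big((G\log G)_{aa}/G_{aa}\big)_a\qquad\text{are linearly independent.}\tag{3.1}$$

Almost every seed with $d\ge3$ satisfies (3.1). To see this, note that the Gram determinant of the three vectors is real-analytic on the full-rank seeds without zero columns. That set is connected, or it has two components exchanged by negating a row. The determinant extends continuously to seeds of lower rank without zero columns. It is nonzero at the rank-two matrix $G=yy^*\oplus(1)$ whenever $\|y\|_2\neq1$ and the entries of $y$ are nonzero with distinct magnitudes. So it does not vanish identically.

**Theorem 3.1 (The crossover is sharp)** *Let $A$ be nondegenerate and satisfy (3.1). There is $\varepsilon>0$ with the following property. For each $\kappa$ with $0<|\kappa-\kappa_\star|<\varepsilon$, there are $\sigma\in(\kappa,1)$ and $c>0$ such that, for $k=\lfloor p^\kappa\rfloor$, $s=\lfloor p^\sigma\rfloor$ and large $m$,*

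$$\mathrm{OPT}(s,k)\ge(1-p^{-c})E_k\qquad\text{but}\qquad E(T')\le p^{-c}E_k .$$

*Here $T'$ is selected by diagonal thresholding if $\kappa<\kappa_\star$, and by joint thresholding if $\kappa>\kappa_\star$.*

*Proof.* Constants may now depend on $\kappa$. Define $b\ne1$ by $H(\pi_b)=\kappa\log d$, and put $q=q_{\max\{b,1\}}$. By Lemma 2.2, a set whose $q$-probability is exponentially small in $m$ has energy at most $p^{-c}E_k$.

Suppose we have shown the following. Uniformly over words whose letter frequencies $t$ are near $q$, the squared score of the wrong rule is $\exp(mf(t)+o(m))$, where $f$ is smooth and $\mathbf 1,\nabla f(q),\nabla H(q)$ are linearly independent.

Then some nearby probability vector $t'$ has both $f(t')>f(q)$ and $H(t')>H(q)$. Choose $\sigma$ with

$$H(q)<\sigma\log d<H(t').$$

Let $S$ consist of the words whose frequencies lie in a sufficiently small neighborhood of $q$. Then $|S|\le s$, and $q(S^c)$ is exponentially small. There are more than $s$ words with frequencies close to $t'$, and each of them outscores every word of $S$. Hence $T'\subset S^c$. Both conclusions follow from $E(S^c)\le p^{-c}E_k$.

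We also have $\sigma>\kappa$ when $\varepsilon$ is small. Indeed, $G$ is not diagonal, so strict concavity of entropy gives $H(q_1)>H(\pi_1)$.

It remains to identify $f$. Put $\ell_z=(\log(G^z)_{aa})_a$ for $z>0$. The last two vectors in (3.1) are $\ell_1$ and the derivative of $\ell_z$ at $z=1$. Thus $\mathbf 1,\ell_1,\ell_z$ are independent for all $z\ne1$ near 1. Moreover, $\nabla H(q_z)=-\ell_z$ modulo $\mathbf 1$.

*Below the knee* ($b>1$). The squared column norm is exactly $\exp(m\langle t,\ell_1\rangle)$. So $\nabla f=\ell_1$, while $\nabla H(q)=-\ell_b$ modulo $\mathbf 1$, as required.

*Above the knee* ($b<1$). Put $L_b=\sum_j\pi_b(j)\log g_j$, which increases strictly in $b$. We have $m^{-1}\log\Lambda_k\to L_b$. The upper bound follows from (2.1). For the lower bound, take any $b'<b$: the class $\mathcal J_{b'}$ has more than $k$ words, with eigenvalue $e^{mL_{b'}+O(1)}$.

A word $\mathbf a$ with frequencies $t$ satisfies

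$$\sum_{\mathbf j}v_{\mathbf j}(\mathbf a)^2\lambda_{\mathbf j}^z=e^{m\langle t,\ell_z\rangle}.\tag{3.2}$$

The function $z\mapsto\langle q_1,\ell_z\rangle$ has derivative $L_1$ at $z=1$. Its second derivative is an average of variances of $\log g_j$, and it is positive because $v_1$ and $v_2$ have overlapping supports.

For $b$ near 1 and $t$ near $q_1$, the equation $\partial_z\langle t,\ell_z\rangle=L_b$ therefore has a smooth solution $z(t)$. The value $z(q_1)$ is close to 1 and strictly smaller. Set

$$f(t)=\langle t,\ell_{z(t)}\rangle-z(t)L_b .$$

Then $\nabla f(q_1)=\ell_{z(q_1)}$, which gives the required independence.

Since $VV^*\preceq\Lambda_k^{-z}\Gamma^z$, identity (3.2) yields $r_{\mathbf a}^2\le e^{mf(t)+o(m)}$. For the reverse bound, fix a small $\eta>0$ and normalize the summands of (3.2) at $z=z(t)+\eta$. This gives a product law on $\mathbf j$. Under it, $m^{-1}\log\lambda_{\mathbf j}$ has variance $O(1/m)$ and mean between $L_b+c\eta$ and $L_b+C\eta$.

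By Chebyshev's inequality, at least half of the sum comes from words with $\Lambda_k<\lambda_{\mathbf j}\le e^{m(L_b+2C\eta)}$. Their eigenvectors lie in the range of $V$. Hence $r_{\mathbf a}^2\ge\frac12e^{m(f(t)-O(\eta))}$. Since $\eta$ is arbitrary, the proof is complete. □

In particular, asking joint thresholding for more factors can reduce the total energy it captures by a power of $p$. For the value of $s$ constructed above the knee, Theorem 2.5 and Corollary 2.6 show that it captures almost all of $E_k$ when $k=\lfloor k_\star\rfloor$.

### 3.2 Very sparse factors

Both rules can be far from optimal in relative terms. Let $\mathbf 1_l$ be the all-ones vector in $\mathbb R^l$, and take

$$G=3\mathbf I_2\ \oplus\ 2\cdot\mathbf 1_2\mathbf 1_2^*\ \oplus\ \mathbf 1_5\mathbf 1_5^*,\qquad k=1,\qquad s=2^m.$$

Diagonal thresholding captures $3^m$, and joint thresholding captures $2^m$. The words over the middle block capture $4^m$.

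We now determine the optimum for an arbitrary seed, with no nondegeneracy assumption. For $\alpha,\beta\in[0,1]$, define

$$N_A(\alpha,\beta)=\max\big\{\|A\operatorname{diag}(w)A^*\|_{1/(1-\beta)}:\ w\ge0,\ \|w\|_{1/\alpha}\le1\big\},$$

with $1/0=\infty$. This is an optimization over $d$ numbers. The next lemma uses King's argument for entanglement-breaking channels [7].

**Lemma 3.2** *For any matrices $A$ and $B$, we have $N_{A\otimes B}\le N_AN_B$.*

*Proof.* Put $b=1/(1-\beta)$. Split $w$ into blocks $w_a$, one for each column of $A$. Write $B\operatorname{diag}(w_a)B^*=y_aY_a$, where $y_a\ge0$, $Y_a\succeq0$ and $\|Y_a\|_b=1$. Set

$$Y=\bigoplus_aY_a,\qquad Q=\operatorname{diag}(y)^{1/2}A^*A\operatorname{diag}(y)^{1/2}.$$

The matrix $(A\otimes B)\operatorname{diag}(w)(A\otimes B)^*$ has the same nonzero eigenvalues as $Y^{1/2}(Q\otimes\mathbf I)Y^{1/2}$. Its Schatten norm is at most $\|Q\|_b$. This is clear for $b=\infty$. For finite $b$, the Lieb–Thirring inequality bounds the $b$th power of the norm by

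$$\sum_a(Q^b)_{aa}\operatorname{tr}Y_a^b=\operatorname{tr}Q^b.$$

Finally, $\|Q\|_b\le N_A\|y\|_{1/\alpha}\le N_AN_B\|w\|_{1/\alpha}$. □

Form a list of *candidate* supports as follows. Split the $m$ positions into five consecutive blocks, possibly empty, and prescribe the letter counts in each block. If more than $s$ words have these counts, keep any $s$ of them. The list has at most $(m+1)^{5d}$ members.

**Theorem 3.3 (The optimal value)** *For every nonzero seed, every $m\ge1$, and all $1\le k\le s\le p$, put*

$$\Phi=\min_{0\le\alpha,\beta\le1}s^\alpha k^\beta N_A(\alpha,\beta)^m .$$

*Then, with an absolute constant $C_0$,*

$$(m+1)^{-C_0d^2}\,\Phi\ \le\ \max_{S\text{ candidate}}E(S)\ \le\ \mathrm{OPT}(s,k)\ \le\ \Phi .$$

*Proof.* For $|S|\le s$, Hölder's inequality gives $E(S)\le k^\beta s^\alpha N_X(\alpha,\beta)$. Lemma 3.2 completes the upper bound.

All quantities depend on $A$ only through $G$, and they scale alike. For the lower bound, we may therefore assume that $A$ is $d\times d$ and that its longest column $Ae_{a_0}$ has norm one. For an orthonormal basis $(y_j)$ of $\mathbb R^d$, put $\xi_{ja}=\langle y_j,Ae_a\rangle^2\le1$. Schatten duality gives

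$$N_A(\alpha,\beta)=\sup\ \sum_{j,a}\nu_j^\beta\,\mu_a^\alpha\,\xi_{ja},$$

where the supremum runs over bases and strictly positive probability vectors $\mu,\nu$.

Consider a basis together with a probability array $(\gamma_{ja})$ supported where $\xi_{ja}>0$. Let $R$ and $K$ be the entropies of its marginals on $a$ and on $j$, respectively, and let

$$F=H(\gamma)+\sum_{j,a}\gamma_{ja}\log\xi_{ja}.$$

Apply the Gibbs formula $\log\sum_lx_l=\max_\gamma[H(\gamma)+\sum_l\gamma_l\log x_l]$, and then optimize over $\mu$ and $\nu$. The result is

$$\log N_A(\alpha,\beta)=\sup\,(F-\alpha R-\beta K).$$

Let $\mathcal C$ be the convex hull of all the triples $(R,K,F)$. Put $R_0=m^{-1}\log s$ and $K_0=m^{-1}\log k$. The function $F+\alpha(R_0-R)+\beta(K_0-K)$ is affine in the triple and affine in $(\alpha,\beta)$, which ranges over a compact square. The minimax theorem gives

$$m^{-1}\log\Phi=\sup_{\mathcal C}\big[F-(R-R_0)_+-(K-K_0)_+\big].\tag{3.3}$$

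Choose $(R,K,F)\in\mathcal C$ within $1/m$ of this supremum. By Carathéodory's theorem, it is a mixture of four triples. Denote their weights by $\theta_l$, their bases by $(y^l_j)$, and their arrays by $\gamma^l$. Assign to block $l$ the joint counts $\lfloor m\theta_l\gamma^l_{ja}\rfloor$. The unused positions form the fifth block.

Let $S'$ be the set of words that have the corresponding $a$-counts on each of the first four blocks and the letter $a_0$ throughout the fifth. Let $\mathcal Y$ be the family of tensor products of the vectors $y^l_j$ with the corresponding $j$-counts on those four blocks, and with $Ae_{a_0}$ throughout the fifth. This family is orthonormal. With $\Delta=O(d^2\log(m+1))$, the type estimates give

$$|S'|\le e^{mR+\Delta},\qquad|\mathcal Y|\le e^{mK+\Delta},\qquad\sum_{\mathbf a\in S'}\sum_{y\in\mathcal Y}\langle y,Xe_{\mathbf a}\rangle^2\ge e^{mF-\Delta}.$$

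For the last bound, retain only the pairs with the prescribed joint counts. Rounding the counts down cannot decrease the product of the numbers $\xi_{ja}\le1$, so the estimate is uniform over bases.

Permutations within blocks preserve $\mathcal Y$ and act transitively on $S'$. Thus every word of $S'$ contributes equally to the double sum. Keep any set $S$ of $\min\{s,|S'|\}$ of these words, and then keep the best $\min\{k,|\mathcal Y|\}$ vectors. By the variational formula for $\|XP_SX^*\|_{(k)}$,

$$E(S)\ge e^{mF-\Delta}\min\{1,s/|S'|\}\,\min\{1,k/|\mathcal Y|\}\ge e^{-3\Delta-1}\,\Phi,$$

where the last step is (3.3). □

## 4 Earlier algorithms and theory

The related work falls into four groups. We know of no earlier determination of the optimum (1.1) for Kronecker powers.

**1) Thresholding.** The closest work is [1], which supplies the joint rule and the motivation for the model. Sharp results for thresholding mostly concern the spiked covariance model [2, 15, 16]. Kumar et al. [17] give counterexamples for thresholding methods outside that model.

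**2) Worst-case guarantees.** For $k=1$, Chan, Papailiopoulos and Rubinstein [11] obtain the ratio $p^{-1/3}$ and exclude every constant ratio under the Small-Set Expansion Hypothesis. For general $k$, Li and Xie [12] give polynomial-time ratios $k/s$, $1/\sqrt{ks}$ and $s/(kp)$. On powers of a fixed seed, evaluating the candidates of Theorem 3.3 gives the ratio $1/\mathrm{polylog}(p)$ in polynomial time for all $s$ and $k$.

**3) Low-rank methods.** Exact algorithms exist for fixed rank [14], and approximation algorithms can exploit spectral decay [13]. Their running time is exponential in the rank that they retain. In our setting, the rank, the effective rank and $k$ can all be powers of $p$.

**4) Information theory.** The knee is the dimension, to exponential order, of Schumacher's typical subspace [9]. Aubrun and Nechita [18] relate tensor powers of vectors to $\ell_p$ norms through large deviations. The nearest relative of Theorem 3.3 is the strong small-set expansion theorem of Yu, Anantharam and Chen [8], which concerns the mass of a product of two *sets* under a product distribution. In (1.1), one of the sets is replaced by an arbitrary subspace. Our lower bound adapts the use of types and time sharing in [5, 8], and King's argument [7] controls arbitrary subspaces in the upper bound.

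**Summary.** Probel and Tropp observed that thresholding is hard to beat. For almost every Kronecker seed, no algorithm can beat the rule in Figure 1 by a fixed fraction of $E_k$ once $m$ is large. The number of factors decides which scores to use, and the switch occurs at the effective rank. Our error bound decays only like $(\log p)^{-1/2}$, up to factors of $\log\log p$, so it does not certify small instances. We do not know whether this rate is sharp.
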